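\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\title{Sensor Failures, State Augmentation and Traveling Salesman Tours\\ in Linear Distributed Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitra and Sundaram showed that a sensor network can estimate the state of a discrete-time linear plant without state augmentation, and proposed their framework as a basis for handling sensor failures. We determine how far these two features can be combined. We study internally stable linear observers on strongly connected networks, with one exchange per time-step. A node whose sensor fails may change its own gains, but no other node is informed. The observer must converge whenever each unstable eigenvalue is still detected by some working sensor. We prove that non-augmented observers of this kind exist for all plants if and only if the network has a Hamiltonian cycle. For a scalar plant measured at every node, with a pole of modulus at least $15$, the least total order of an observer that can also run in open loop is exactly the length of the shortest closed walk through all nodes. For any pole outside the unit circle, and without the open-loop requirement, the same holds up to a factor that depends only on the pole. The total order needed on $N$ nodes can therefore rise from $N$ to $\Theta(N^2)$. The lower bounds extend to vector plants and place no restriction on the size of the gains.
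\end{abstract}

\section{Introduction}
A common reason for monitoring a plant with many sensors is that some of them may fail. Consider the discrete-time linear time-invariant (LTI) plant
\begin{equation}
\mb{x}[k+1]=\mb{A}\mb{x}[k],\qquad \mb{x}[k]\in\mathbb{R}^n,
\end{equation}
and a network of $N$ nodes in which node $i$ has a sensor with output
\begin{equation}
\mb{y}_i[k]=\mb{C}_i\mb{x}[k].
\end{equation}
A \textit{distributed observer} lets every node reconstruct $\mb{x}[k]$ asymptotically by communicating with its neighbors. Mitra and Sundaram \cite{MS} constructed one in which each node stores and transmits only its estimate of the state. Each part of the state is estimated by a node that can detect it, and is then passed down a tree rooted at that node. If the sensor at a root fails, the tree has to be rebuilt, even when many other sensors detect the same part of the state.

Our \textbf{objective} is to find the order that a linear observer needs to survive such failures with no redesign. We show that this order is governed by the length of a traveling salesman tour through the sensors that can substitute for one another.

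Section \ref{sec:model} states the problem, reviews earlier work and lists our results. Section \ref{sec:prelim} collects some preliminary facts, and Section \ref{sec:ill} explains the main idea on three nodes. The observers are constructed in Section \ref{sec:upper}. Section \ref{sec:exact} proves an exact lower bound under two additional hypotheses, and Section \ref{sec:general} removes both at the cost of a constant factor. Extensions, an example and conclusions follow in Sections \ref{sec:ext}--\ref{sec:concl}.

\section{System Model}\label{sec:model}
\subsection{Notation}
The network is a directed graph $\G$ on $\V=\{1,\dots,N\}$. The set $\mathcal{N}_i$ consists of $i$ and the nodes that can transmit to $i$, so we regard every node as having a loop. A \textit{closed walk} of length $k\ge1$ is a sequence $i_0,\dots,i_k=i_0$ with $i_{t-1}\in\mathcal{N}_{i_t}$. For nonempty $\U\subseteq\V$, let $\ell(\U)$ be the least length of a closed walk that visits every node of $\U$. Thus $\ell(\V)\ge N$, with equality exactly when $\G$ has a Hamiltonian cycle. A multiset of edges is \textit{balanced} if each node has equal in-degree and out-degree in it.

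An eigenvalue $\lambda$ of $\mb{A}$ is \textit{unstable} if $|\lambda|\ge1$. Its generalized eigenspace is $\mathbb{E}_\lambda$. The sum of these spaces over all unstable $\lambda$ is the unstable subspace, of dimension $n_u$. We write $\rho(\cdot)$ for the spectral radius.

\subsection{Problem Formulation}
Following \cite{MS}, node $i$ is a \textit{root node} for an unstable eigenvalue $\lambda$ if $\mb{C}_i\mb{v}\ne\mb{0}$ for every eigenvector $\mb{v}$ of $\lambda$. These nodes form the \textit{root set} $\mathcal{S}_\lambda$. We call a set of sensors \textit{admissible} if it meets every root set. On a strongly connected graph, this is Condition 2 of \cite{MS}. The following assumption holds throughout.

\begin{assumption}\label{as}
The graph $\G$ is strongly connected, $N\ge2$, and $\V$ is admissible.
\end{assumption}

The \textit{status} of node $i$ is $\sigma_i=1$ if its sensor works and $\sigma_i=0$ otherwise. A node with a failed sensor still computes and communicates. Failures are permanent, and we start the clock after the last one. We consider all observers of the form
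\begin{equation}\label{eq:obs}
\bxi_i[k+1]=\sum_{l\in\mathcal{N}_i}\mb{F}_{il}(\sigma_i)\,\bxi_l[k]+\sigma_i\mb{L}_i\mb{y}_i[k],\qquad
\hat{\mb{x}}_i[k]=\mb{H}_i(\sigma_i)\,\bxi_i[k],
\end{equation}
where $\bxi_i[k]\in\mathbb{R}^{d_i}$. The matrices may be designed centrally, with full knowledge of the plant, the sensors and the graph. The \textit{total order} is $d=\sum_i d_i$, and $\mb{M}(\sigma)$ is the $d\times d$ matrix with blocks $\mb{F}_{il}(\sigma_i)$. The observer is \textit{non-augmented} if $\bxi_i=\hat{\mb{x}}_i$ for all $i$.

\begin{definition}[Failure tolerance]
The observer \eqref{eq:obs} is failure tolerant if, whenever the set of working sensors is admissible, $\rho(\mb{M}(\sigma))<1$ and $\hat{\mb{x}}_i[k]-\mb{x}[k]\to\mb{0}$ for all $i$ and all initial conditions.
\end{definition}

\begin{problem}
Find the least total order of a failure tolerant observer.
\end{problem}

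Some of our statements involve one further property.

\begin{definition}[Consistency]
The observer \eqref{eq:obs} is consistent if, for every $\sigma$ and every $\mb{x}[0]$, there is some initial observer state for which $\hat{\mb{x}}_i[k]-\mb{x}[k]\to\mb{0}$ for all $i$.
\end{definition}

In words, a correctly initialized observer can keep predicting in open loop when too many sensors are lost. Every Luenberger-type design, in which zero estimation error is an equilibrium, is consistent.

\begin{remark}
Admissible sets are jointly detectable, so our lower bounds also apply to observers that must tolerate every failure that preserves detectability. They do not apply to schemes that exchange failure flags or time stamps, or that adapt their gains, since these are not of the form \eqref{eq:obs}.
\end{remark}

\subsection{Related Work}
In the absence of failures, a total order linear in $N$ suffices. The observers of \cite{PM,WM} use a small augmentation, those of \cite{MS} have total order $nN$, and \cite{Han} reduces the order further in continuous time. Recent discrete-time designs appear in \cite{Fattore,Zhao}; the latter also discusses trade-offs among sensing, communication and connectivity.

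The fragility of time-invariant designs under the loss of an agent was pointed out in \cite{WMFL}. The closest positive results are those of \cite{WLM,WLAM}, whose observers remain functional without redesign but perform several rounds of communication per update. Other remedies use adaptive gains in continuous time \cite{KLS}, or freshness indices on time-varying graphs \cite{MRBS}. Structural conditions under which observability survives the loss of sensors are given in \cite{DC}. We know of no earlier lower bound showing that sensor failures force state augmentation.

Several of our tools come from elsewhere. Circulating an estimate around a cycle is the idea behind incremental algorithms \cite{LS}, and Hamiltonian subgraphs occur in the theory of sparse stable matrices \cite{Bel}. Lemma \ref{lem:trace} uses the inclusion--exclusion count of spanning walks \cite{Karp82}. Lemma \ref{lem:power} is a power sum estimate of the type studied by Buchholtz \cite{Buch}. Lemma \ref{lem:glue} adapts Svensson's local-to-global argument for the asymmetric traveling salesman problem \cite{Sve} to tours through a subset of the nodes.

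\subsection{Summary of Contributions}
Under Assumption \ref{as}, we prove the following for observers of the form \eqref{eq:obs}.
\begin{itemize}
\item A graph admits a non-augmented failure tolerant observer for every plant if and only if it is Hamiltonian (Corollary \ref{cor:ham}).
\item For a scalar plant with pole $|\lambda|\ge15$ that every node measures, the least total order of a consistent failure tolerant observer is exactly $\ell(\V)$. If convergence in finite time is required, this holds for all $|\lambda|\ge1$ (Corollary \ref{cor:exact}).
\item Suppose that $\mb{A}$ is unstable, and that its unstable eigenvalues have modulus greater than one and geometric multiplicity one. Then the least total order, with or without consistency, is $\Theta(N+\ell^*)$. Here $\ell^*$ is the largest value of $\ell$ on an inclusion-minimal root set, and the constants depend only on $\mb{A}$ (Corollary \ref{cor:theta}).
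\end{itemize}

\section{Preliminaries}\label{sec:prelim}
Our lower bounds concern groups of sensors of which any one is enough and at least one is needed.

\begin{definition}[Critical set]
A set $\U\subseteq\V$ is critical for an unstable eigenvalue $\lambda$ if $(\V\setminus\U)\cup\{i\}$ is admissible for every $i\in\U$, and some eigenvector $\mb{v}$ of $\lambda$ satisfies $\mb{C}_i\mb{v}=\mb{0}$ for all $i\notin\U$.
\end{definition}

If every pair $(\mb{A},\mb{C}_i)$ is detectable, as is the case for generic $\mb{A}$ and $\mb{C}_i$, then $\V$ is critical for every unstable eigenvalue. If $\lambda$ has geometric multiplicity one and $\mathcal{S}_\lambda$ is inclusion-minimal among the root sets, then $\mathcal{S}_\lambda$ is critical for $\lambda$. Indeed, every different root set meets $\V\setminus\mathcal{S}_\lambda$, and the nodes outside $\mathcal{S}_\lambda$ all annihilate the same eigenvector.

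Given a critical set $\U$ and $\T\subseteq\U$, we write $\mb{M}_\T$ for $\mb{M}(\sigma)$ when the working set is $(\V\setminus\U)\cup\T$. Failure tolerance gives $\rho(\mb{M}_\T)<1$ for all $\T\neq\emptyset$.

\begin{lemma}\label{lem:basic}
Consider a failure tolerant observer.
\begin{enumerate}
\item[(a)] We have $d_i\ge n_u$ for every $i$.
\item[(b)] If the observer is consistent and $\U$ is critical for $\lambda$, then $\lambda$ is an eigenvalue of $\mb{M}_\emptyset$.
\item[(c)] If the observer is non-augmented and every $(\mb{A},\mb{C}_i)$ is detectable, then it is consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that a matrix $\mb{B}$ with $\mb{B}\mb{A}^k\to\mb{0}$ vanishes on the unstable subspace.

(a) Let all sensors work. If $\mb{B}\mb{H}_i(1)=\mb{0}$, then $\mb{B}\mb{A}^k\to\mb{0}$. Hence the range of $\mb{H}_i(1)$ contains the unstable subspace.

(b) Let the working set be $\V\setminus\U$. Along $\mb{x}[k]=\lambda^k\mb{v}$, all working sensors read zero. Consistency, applied to the real and imaginary parts of $\mb{v}$, gives a complex vector $\bxi$ with $\mb{H}\mb{M}_\emptyset^k\bxi-\lambda^k\mb{v}\to\mb{0}$, where $\mb{H}$ is the output map of node 1. Let $p$ be the characteristic polynomial of $\mb{M}_\emptyset$. The Cayley--Hamilton theorem yields $p(\lambda)\lambda^k\mb{v}\to\mb{0}$, so $p(\lambda)=0$.

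(c) Every nonempty set is admissible, so only $\sigma=0$ needs checking. Convergence when sensor $i$ alone has failed gives $(\mb{A}-\sum_l\mb{F}_{il}(0))\mb{A}^k\to\mb{0}$. Thus $\sum_l\mb{F}_{il}(0)$ agrees with $\mb{A}$ on the unstable subspace. It suffices to initialize every node at the unstable component of $\mb{x}[0]$.
\end{proof}

We also use Tur\'an's second main theorem \cite[Chapter 5]{Mont}, in the following form. If $z_1,\dots,z_d\in\mathbb{C}$ have largest modulus $R$ and $m\ge0$ is an integer, then some integer $k\in[m+1,m+d]$ satisfies
\begin{equation}\label{eq:turan}
\Big|\sum_{j=1}^d z_j^k\Big|\ \ge\ R^k\left(\frac{d}{8e(m+d)}\right)^{d}.
\end{equation}

\section{Illustrative Example}\label{sec:ill}
Take the scalar plant
\begin{equation}\label{eq:scalar}
x[k+1]=\lambda x[k],\qquad y_i[k]=x[k]\quad\text{for all } i,\qquad |\lambda|\ge1,
\end{equation}
on the line $1\leftrightarrow2\leftrightarrow3$. A working node can set $\hat x_i[k+1]=\lambda y_i[k]$, and a failed end node can set $\hat x_i[k+1]=\lambda\hat x_2[k]$. The difficulty arises when sensor 2 fails, because node 2 does not know which neighbor to follow. Suppose it averages the two. If only sensor 1 works, the errors at nodes 2 and 3 then form a loop with spectral radius $|\lambda|/\sqrt2$. This consistent observer of order three is failure tolerant exactly when $|\lambda|<\sqrt2$.

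Now give node 2 two registers, and pass estimates around the walk $1\to2\to3\to2\to1$. A failed node multiplies the incoming estimate by $\lambda$, while a working node replaces it with $\lambda y_i[k]$. The only feedback loop now passes through every sensor, so any one working sensor cuts it. This observer of order four converges in finite time for every $\lambda$. We will see that a loop of this kind cannot be avoided when $|\lambda|$ is large.

\section{Estimation Schemes Based on Tours}\label{sec:upper}
\subsection{Observer Design for Arbitrary Plants}
\begin{theorem}\label{thm:tour}
Let a closed walk of length $r$ visit each node $i$ exactly $a_i\ge1$ times. Then there is a consistent failure tolerant observer with $d_i=na_i$. It is non-augmented if the walk is a Hamiltonian cycle. For the plant \eqref{eq:scalar}, its matrix $\mb{M}(\sigma)$ is nilpotent for every $\sigma\ne0$.
\end{theorem}
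\begin{proof}
Let $\mathbb{U}_i$ be the unobservable subspace of $(\mb{A},\mb{C}_i)$. Choose $\mb{L}_i$ so that $\mb{A}-\mb{L}_i\mb{C}_i$ induces a nilpotent map on $\mathbb{R}^n/\mathbb{U}_i$. Let $\mb{R}_i$ act on each unstable $\mathbb{E}_\lambda$ as a projection onto its intersection with the complexification of $\mathbb{U}_i$, and as zero on the stable subspace. Choosing conjugate projections for conjugate eigenvalues makes $\mb{R}_i$ real.

For each position $t$ on the walk, taken modulo $r$, node $i=i_t$ stores $\mb{z}_t\in\mathbb{R}^n$ and sets
\begin{equation}
\mb{z}_t[k+1]=\begin{cases}
\mb{A}\mb{z}_{t-1}[k],&\sigma_i=0,\\
\mb{A}\mb{z}_t[k]+\mb{L}_i(\mb{y}_i[k]-\mb{C}_i\mb{z}_t[k])+\mb{A}\mb{R}_i(\mb{z}_{t-1}[k]-\mb{z}_t[k]),&\sigma_i=1.
\end{cases}
\end{equation}
Each node uses one of its registers as its estimate. The errors $\mb{e}_t=\mb{z}_t-\mb{x}$ obey the homogeneous recursion with matrix $\mb{M}(\sigma)$, so the observer is consistent.

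If $i=i_t$ works, then $\mb{e}_t[k+1]\equiv(\mb{A}-\mb{L}_i\mb{C}_i)\mb{e}_t[k]$ modulo $\mathbb{U}_i$. For $k\ge n$ we therefore have $\mb{e}_t[k]\in\mathbb{U}_i$ and
\[
\mb{e}_t[k+1]=\mb{A}\boldsymbol{\Pi}\mb{e}_t[k]+\mb{A}\mb{R}_i\mb{e}_{t-1}[k],
\]
where $\boldsymbol{\Pi}$ is the spectral projection onto the stable subspace. If $i_t$ has failed, then $\mb{e}_t[k+1]=\mb{A}\mb{e}_{t-1}[k]$. Hence each stable error component has the form $\mb{A}^{k-n}\boldsymbol{\Pi}\mb{e}_{t'}[n]$ and tends to zero.

For unstable $\lambda$, the $\mathbb{E}_\lambda$-component of $\mb{e}_t[k+1]$ is a linear function of that of $\mb{e}_{t-1}[k]$. This function is zero at a working root node for $\lambda$. If the working set is admissible, these components therefore all vanish by time $n+r$. For the plant \eqref{eq:scalar} there is no stable component, so $\mb{M}(\sigma)$ is nilpotent.
\end{proof}

\subsection{A Design with Scalar Registers}
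For most plants, it is enough to circulate scalars, and only through the relevant sensors.

\begin{theorem}\label{thm:stream}
Suppose that every unstable eigenvalue has geometric multiplicity one, and let $\U_1,\dots,\U_p$ be the inclusion-minimal root sets. Then there is a consistent failure tolerant observer with $d\le 2n_uN+\sum_{j=1}^p\ell(\U_j)$.
\end{theorem}
\begin{proof}
Each node $i$ runs a Luenberger observer for the observable part of $(\mb{A},\mb{C}_i)$ restricted to the unstable subspace. This is a stable filter of order at most $n_u$, which we drive by $\sigma_i\mb{y}_i$. The stable component of $\mb{x}$ enters as a vanishing disturbance. As in \cite[Lemma 1]{MS}, a working node thereby recovers the $\mathbb{E}_\lambda$-component of $\mb{x}$ for each $\lambda$ of which it is a root node.

Assign each unstable $\lambda$, together with its conjugate, to some $\U_j\subseteq\mathcal{S}_\lambda$. Fix $j$, and let $\mb{z}[k+1]=\mb{B}\mb{z}[k]$ describe the components assigned to $\U_j$ in real coordinates. The matrix $\mb{B}$ is invertible and cyclic, so $(\mb{B},\mb{c})$ is observable for some row vector $\mb{c}$. Write $\tilde{\mb{z}}_i$ for the estimate of $\mb{z}$ supplied by the filter at $i\in\U_j$.

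Let $i_0,\dots,i_r$ be a closed walk through $\U_j$ with $r=\ell(\U_j)$. Every node $i$ stores an estimate $\hat{\mb{z}}_i$ of $\mb{z}$. For $1\le t\le r$, node $i_t$ also stores a scalar estimate $\eta_t$ of $\mb{c}\mb{B}^{-t}\mb{z}$. With $\eta_0=\mb{c}\hat{\mb{z}}_{i_0}$, set
\begin{align*}
\eta_t[k+1]&=\begin{cases}\mb{c}\mb{B}^{1-t}\tilde{\mb{z}}_{i_t}[k],&\text{if } i_t\in\U_j\text{ and }\sigma_{i_t}=1,\\ \eta_{t-1}[k],&\text{otherwise},\end{cases}\\
\hat{\mb{z}}_{i_0}[k+1]&=\mb{B}\hat{\mb{z}}_{i_0}[k]+\mb{g}\big(\eta_r[k]-\mb{c}\mb{B}^{-r}\hat{\mb{z}}_{i_0}[k]\big).
\end{align*}
Since $(\mb{B},\mb{c}\mb{B}^{-r})$ is observable, we can choose $\mb{g}$ so that $\rho(\mb{B}-\mb{g}\mb{c}\mb{B}^{-r})<1$. Every other node multiplies by $\mb{B}$ the estimate of its parent in a spanning tree rooted at $i_0$.

If a sensor in $\U_j$ works, the loop is cut. The system is then a cascade of stable blocks, and the errors of all $\hat{\mb{z}}_i$ tend to zero. If none works, exact initial values of the $\eta_t$ and $\hat{\mb{z}}_i$ remain exact. We carry out this construction for each $j$ and estimate the stable component of $\mb{x}$ by zero. The filters use at most $n_uN$ states, the estimates use $n_uN$, and the scalar registers use $\sum_j\ell(\U_j)$.
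\end{proof}

\section{An Exact Lower Bound for Consistent Observers}\label{sec:exact}
\subsection{Traces and Closed Walks}
The first lemma says that short feedback loops cannot distinguish the loss of all sensors in $\U$ from the loss of only some of them. It uses only the eigenvalues of the stable matrices, which is why no bound on the gains is needed.

\begin{lemma}\label{lem:trace}
Let $\U$ be a critical set, and suppose that $\rho(\mb{M}_\T)\le\mu$ for all nonempty $\T\subseteq\U$. If no closed walk of length $k$ visits every node of a set $\U'\subseteq\U$, then
\[
|\tr\mb{M}_\emptyset^k|\le(2^{|\U'|}-1)\,d\,\mu^k .
\]
\end{lemma}
\begin{proof}
Expanding by blocks gives a sum over closed walks of length $k$:
\[
\tr\mb{M}(\sigma)^k=\sum_{i_0,\dots,i_k=i_0}\tr\big(\mb{F}_{i_ki_{k-1}}(\sigma_{i_k})\cdots\mb{F}_{i_1i_0}(\sigma_{i_1})\big).
\]
Each term is independent of the status of some node of $\U'$. Hence $\sum_{\T\subseteq\U'}(-1)^{|\T|}\tr\mb{M}_\T^k=0$. Each term with $\T\ne\emptyset$ has modulus at most $d\mu^k$.
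\end{proof}

\begin{lemma}\label{lem:power}
If $z_1,\dots,z_d\in\mathbb{C}$ satisfy $|\sum_jz_j^k|\le(2^{k+1}-1)d$ for $k=1,\dots,d$, then $|z_j|<15$ for all $j$.
\end{lemma}
\begin{proof}
Put $Q(w)=\prod_j(1-z_jw)$ and $f(w)=-\sum_{k=1}^d(\sum_jz_j^k)w^k/k$, and write $e^{f(w)}=\sum_ma_mw^m$. Since $\log Q$ and $f$ agree through order $d$, we have $Q(w)=\sum_{m\le d}a_mw^m$. For $0\le r<1/2$, let
\[
\Gamma(r)=\exp\Big(\sum_{k\ge1}(2^{k+1}-1)\frac{r^k}{k}\Big)=\frac{1-r}{(1-2r)^2}.
\]
The hypothesis gives $\sum_m|a_m|r^m\le\Gamma(r)^d$, and $|e^{f(w)}|\ge\Gamma(r)^{-d}$ for $|w|\le r$. Now $\Gamma(1/6)=15/8$ and $\Gamma(1/15)=210/169$. For $|w|\le1/15$, it follows that
\[
|e^{f(w)}-Q(w)|\le\sum_{m>d}|a_m|15^{-m}\le\Big(\frac25\Big)^{d+1}\Big(\frac{15}{8}\Big)^d<\Big(\frac34\Big)^d<\Big(\frac{169}{210}\Big)^d\le|e^{f(w)}|.
\]
Thus $Q$ has no zero in $|w|\le1/15$.
\end{proof}

\subsection{The Least Order and the Hamiltonian Condition}
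\begin{theorem}\label{thm:exact}
Let $\U$ be critical for $\lambda$. Consider a consistent failure tolerant observer with $\rho(\mb{M}_\T)\le|\lambda|/15$ for all nonempty $\T\subseteq\U$; this inequality is automatic if $|\lambda|\ge15$. Then $d\ge\ell(\U)$.
\end{theorem}
\begin{proof}
Suppose that $d<\ell(\U)$, and put $\mu=|\lambda|/15$. For $1\le k\le d$, choose $\U'\subseteq\U$ of size $\min\{k+1,|\U|\}$. A closed walk of length $k$ visits at most $k$ nodes and does not visit all of $\U$, so it misses a node of $\U'$. By Lemma \ref{lem:trace}, the eigenvalues of $\mb{M}_\emptyset/\mu$ satisfy the hypothesis of Lemma \ref{lem:power}. Hence $\rho(\mb{M}_\emptyset)<15\mu=|\lambda|$, which contradicts Lemma \ref{lem:basic}(b).
\end{proof}

For the plant \eqref{eq:scalar}, the set $\V$ is critical, so Theorems \ref{thm:tour} and \ref{thm:exact} match.

\begin{corollary}\label{cor:exact}
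For the plant \eqref{eq:scalar} with $|\lambda|\ge15$, the least total order of a consistent failure tolerant observer is $\ell(\V)$. The same holds for every $|\lambda|\ge1$ if $\mb{M}(\sigma)$ is required to be nilpotent for all $\sigma\neq0$.
\end{corollary}

The example of Section \ref{sec:ill} shows that $15$ cannot be replaced by any number below $\sqrt2$. The next statement needs no consistency hypothesis.

\begin{corollary}\label{cor:ham}
The following are equivalent.
\begin{enumerate}
\item[(a)] The graph $\G$ has a Hamiltonian cycle.
\item[(b)] Every plant and set of sensors satisfying Assumption \ref{as} admit a non-augmented failure tolerant observer on $\G$.
\item[(c)] The plant \eqref{eq:scalar} with $\lambda=15$ admits such an observer on $\G$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:tour} shows that (a) implies (b), and (c) is a special case of (b). An observer as in (c) is consistent by Lemma \ref{lem:basic}(c). Theorem \ref{thm:exact} then gives $N\ge\ell(\V)$, which is (a).
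\end{proof}

In particular, deciding whether a given graph satisfies (b) or (c) is NP-complete \cite{Karp72}. Without failures, every strongly connected graph admits a non-augmented observer \cite{MS}.

\section{A Lower Bound for All Failure Tolerant Observers}\label{sec:general}
We now drop both consistency and the requirement that $|\lambda|$ be large. For $r>1$, let $\kappa(r)$ be the least integer $\kappa\ge24$ with $r^{\kappa-1}\ge66\kappa$. This function is non-increasing, and it equals $24$ for $r\ge1.4$.

An observer that is not consistent may have no unstable loop, and traces then give no information. For such observers we use the fact that the steady-state estimate must be exact. This yields families of cycles, which we join into a tour.

\subsection{Determinants and Families of Cycles}
Let $\mb{Z}(\sigma)$ be a square matrix whose indices are distributed among the nodes, and whose rows at node $i$ depend only on $\sigma_i$. A permutation $\pi$ of the indices is \textit{effective} if $\prod_a\mb{Z}_{\pi(a),a}(\sigma)$ is nonzero for some $\sigma$. It \textit{leaves} a set $\cP\subseteq\V$ if it maps some index belonging to $\cP$ to an index not belonging to $\cP$.

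Let $\cP_1,\dots,\cP_t$ be disjoint sets of nodes, and choose $u_j\in\cP_j$. Let $s_j$ be the status of $u_j$, and fix all other statuses. The principal minor of $\mb{Z}$ on the indices belonging to $\cP_j$ is then a function $\chi_j(s_j)$.

\begin{lemma}\label{lem:cross}
Suppose that no effective permutation leaves all of $\cP_1,\dots,\cP_t$. Then $\det\mb{Z}(s)=0$ whenever $\chi_j(s_j)=0$ for all $j$, and
\begin{equation}\label{eq:cross}
\sum_{s\in\{0,1\}^t}\det\mb{Z}(s)\prod_{j=1}^t(-1)^{s_j}\chi_j(1-s_j)=0.
\end{equation}
\end{lemma}
\begin{proof}
In the permutation expansion of the determinant, the permutations that leave every $\cP_j$ contribute zero. Group the others by the least $j$ such that they do not leave $\cP_j$. A member of the $j$-th group consists of an arbitrary permutation of the indices of $\cP_j$, together with a permutation of the remaining indices that leaves $\cP_1,\dots,\cP_{j-1}$. Hence $\det\mb{Z}(s)=\sum_j\chi_j(s_j)g_j(s)$, where $g_j$ does not depend on $s_j$. The first claim follows. For \eqref{eq:cross}, sum the $j$-th term over $s_j$ first, which produces the factor $\chi_j(0)\chi_j(1)-\chi_j(1)\chi_j(0)=0$.
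\end{proof}

The next lemma is proved in Appendix \ref{app}. For $\U=\V$, it is due to Svensson \cite{Sve}, with the constant $5$.

\begin{lemma}\label{lem:glue}
Let $\U\subseteq\V$ be nonempty, and let $m_1,\dots,m_N\ge1$. Suppose that for every family of disjoint proper subsets of $\V$, each meeting $\U$, some balanced multiset of edges has out-degree at most $m_i$ at every node $i$ and contains an edge leaving each member of the family. Then $\ell(\U)\le6\sum_im_i$.
\end{lemma}

\subsection{Analysis of the General Case}
\begin{theorem}\label{thm:general}
Let $\U$ be critical for an eigenvalue $\lambda$ with $|\lambda|>1$. Then every failure tolerant observer satisfies $d\ge\ell(\U)/\kappa(|\lambda|)$.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(|\lambda|)$. By Lemma \ref{lem:basic}(a), $d_i\ge1$ for all $i$, so $d\ge N$.

\textbf{Case 1:} \textit{$\lambda$ is an eigenvalue of $\mb{M}_\emptyset$.} Suppose that $\ell(\U)>\kappa d$. Lemma \ref{lem:trace}, with $\U'=\U$ and $\mu=1$, gives $|\tr\mb{M}_\emptyset^k|\le2^dd\le3^d$ for all $k\le\kappa d$. By \eqref{eq:turan} with $m=(\kappa-1)d$, one of these traces has modulus at least $|\lambda|^{(\kappa-1)d}(8e\kappa)^{-d}$. Thus $|\lambda|^{\kappa-1}\le24e\kappa<66\kappa$, contrary to the definition of $\kappa$.

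\textbf{Case 2:} \textit{$\lambda$ is not an eigenvalue of $\mb{M}_\emptyset$.} Let $\mb{v}$ be the eigenvector in the definition of a critical set, and choose a row vector $\mb{a}$ with $\mb{a}\mb{v}=1$. Let $\mb{b}$ be the column with blocks $\sigma_i\mb{L}_i\mb{C}_i\mb{v}$. Let $\mb{h}$ be the row that equals $\mb{a}\mb{H}_1(\sigma_1)$ on the indices of node 1 and is zero elsewhere. Define
\[
\mb{X}=\lambda\mb{I}-\mb{M}(\sigma),\qquad \mb{Y}=\begin{bmatrix}\mb{X}&\mb{b}\\ \mb{h}&1\end{bmatrix},
\]
and assign the last index of $\mb{Y}$ to node 1. In both matrices, the rows at node $i$ depend only on $\sigma_i$.

For each working set $(\V\setminus\U)\cup\T$, the matrix $\mb{X}$ is invertible and $\det\mb{Y}=(1-\mb{h}\mb{X}^{-1}\mb{b})\det\mb{X}$. Moreover, $\mb{x}[k]=\lambda^k\mb{v}$ and $\bxi[k]=\lambda^k\mb{X}^{-1}\mb{b}$ form a complex trajectory of the plant and observer. If $\T\ne\emptyset$, convergence at node 1 forces $\mb{h}\mb{X}^{-1}\mb{b}=1$. If $\T=\emptyset$, then $\mb{b}=\mb{0}$. Therefore
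\begin{equation}\label{eq:delta}
\det\mb{Y}\ne0\quad\text{if and only if}\quad\T=\emptyset .
\end{equation}

We verify the hypothesis of Lemma \ref{lem:glue} with $m_i=2d_i+2$. Let $\cP_1,\dots,\cP_t$ be disjoint proper subsets of $\V$, and choose $u_j\in\cP_j\cap\U$. If one of these sets contains node 1, take a simple cycle that leaves it, and put that set aside. For each remaining set, $\mb{X}$ and $\mb{Y}$ have the same principal minor $\chi_j(s_j)$. Here the sensors outside $\U$ work, and the sensors of $\U$ whose status is not being varied have failed. We divide the remaining sets into two classes, and skip a class if it is empty.

First consider the sets with $\chi_j(1)=0$. When all of their $u_j$ work, all of their minors vanish, yet $\det\mb{X}\neq0$. By Lemma \ref{lem:cross}, some effective permutation $\pi$ of $\mb{X}$ leaves all of these sets. For each index $a$, take the edge from the node of $a$ to the node of $\pi(a)$. These edges form a balanced multiset in $\G$ with out-degree $d_i$ at node $i$.

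Next consider the sets with $\chi_j(1)\ne0$. For this family and $\mb{Z}=\mb{Y}$, it follows from \eqref{eq:delta} that the sum in \eqref{eq:cross} has exactly one nonzero term, namely $s=0$. Hence some effective permutation of $\mb{Y}$ leaves all of these sets. It gives edges of $\G$ as before, except that the last column may give a pair $(1,i)$ that is not an edge. Replace that pair by a simple path from $1$ to $i$. The resulting multiset is balanced and has out-degree at most $d_i+1$ at each node $i$. It still leaves all of these sets, since none of them contains node 1.

The two multisets and the simple cycle together satisfy the hypothesis of Lemma \ref{lem:glue}. Thus $\ell(\U)\le12(d+N)\le24d\le\kappa d$.
\end{proof}

Combining Lemma \ref{lem:basic}(a) with Theorems \ref{thm:stream} and \ref{thm:general} gives the following.

\begin{corollary}\label{cor:theta}
Suppose that $n_u\ge1$, and that every unstable eigenvalue has modulus at least $r>1$ and geometric multiplicity one. Let $p\le n_u$ be the number of inclusion-minimal root sets, and let $\ell^*$ be the largest value of $\ell$ on them. Then the least total order $d_{\min}$ of a failure tolerant observer, with or without the requirement of consistency, satisfies
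\[
\max\Big\{n_uN,\ \frac{\ell^*}{\kappa(r)}\Big\}\ \le\ d_{\min}\ \le\ 2n_uN+p\,\ell^* .
\]
\end{corollary}

\section{Extensions}\label{sec:ext}
\subsection{Extension to Several Rounds of Communication}
Suppose that, within each time-step, the nodes perform $q$ successive updates of the form \eqref{eq:obs}. The matrices may differ between rounds, and the intermediate vectors may have any dimension. The order $d$ counts the states carried from one time-step to the next, and $\mb{M}(\sigma)$ is the product of the $q$ update matrices.

\begin{proposition}\label{prop:rounds}
If $\U$ is critical for $\lambda$ and $|\lambda|>1$, then every consistent failure tolerant observer with $q$ rounds satisfies $qd\ge\ell(\U)/\kappa(|\lambda|)$.
\end{proposition}
\begin{proof}
Parts (a) and (b) of Lemma \ref{lem:basic} hold with the same proofs. The trace of $\mb{M}(\sigma)^k$ is now a sum over closed walks of length $qk$, so the bound of Lemma \ref{lem:trace} holds with $\U'=\U$ whenever $qk<\ell(\U)$. If $\ell(\U)>q\kappa(|\lambda|)d$, then Case 1 of the proof of Theorem \ref{thm:general} gives a contradiction.
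\end{proof}

\subsection{Extension to the Orders of Individual Nodes}
We return to one round per time-step. If all links are bidirectional, then $\ell(\V)\le2N-2$, so the average order needed is bounded. Individual nodes, however, may need many states. Let $\Delta^*$ be the least possible maximum degree of a spanning tree of $\G$. We use a theorem of Win \cite{Win}, which was applied to closed walks in \cite{JW}. It states that a connected undirected graph has a spanning tree of maximum degree at most $k$, where $k\geq3$, if deleting any set $\mathcal{X}$ of nodes leaves at most $(k-2)|\mathcal{X}|+2$ components.

\begin{proposition}\label{prop:node}
Let all links be bidirectional. Among consistent failure tolerant observers for \eqref{eq:scalar} with $\mb{M}(\sigma)$ nilpotent for all $\sigma\ne0$, the least value of $\max_id_i$ lies between $\Delta^*-2$ and $\Delta^*$.
\end{proposition}
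\begin{proof}
A walk around a spanning tree visits each node as many times as its degree in the tree. Theorem \ref{thm:tour} therefore gives the upper bound.

For the lower bound, let $\mathcal{X}$ be a nonempty proper subset of $\V$, and let $\cP_1,\dots,\cP_t$ be the components that remain after deleting it. Choose $u_j\in\cP_j$, let the other sensors in these components fail, and take $\mb{Z}=\mb{I}-w\mb{M}(\sigma)$. Then $\det\mb{Z}=1$ for $\sigma\ne0$. By Lemma \ref{lem:basic}(b), $\mb{M}(0)$ is not nilpotent. We can thus fix a small $w$ for which $\det(\mb{I}-w\mb{M}(0))\ne1$ and all $\chi_j(1)\ne0$.

Suppose that no effective permutation leaves all of the $\cP_j$. Write \eqref{eq:cross} once with all sensors of $\mathcal{X}$ failed and once with all of them working. Subtracting gives
\[
\big(\det(\mb{I}-w\mb{M}(0))-1\big)\prod_j\chi_j(1)=0,
\]
a contradiction. Some effective permutation therefore maps $t$ distinct indices into $\mathcal{X}$, and so $t\le\sum_{i\in\mathcal{X}}d_i\le|\mathcal{X}|\max_id_i$. Win's theorem yields $\Delta^*\le\max_id_i+2$.
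\end{proof}

On a star, the proof shows that the hub of such an observer needs order $N-1$, however many states the leaves have.

\section{Example}\label{sec:example}
Let $b=\lfloor(N+1)/2\rfloor$. Take a directed path on $N-b$ nodes, and add $b$ further nodes, each of which receives from the last node of the path and transmits to the first. Apart from loops, every simple cycle consists of the path and one added node. Hence
\[
\ell(\V)=b(N-b+1)=\lfloor(N+1)^2/4\rfloor .
\]
Consider any plant with $\rho(\mb{A})>1$ that is detectable from each sensor. For each fixed nonempty set of working sensors, the observer of \cite{MS} has total order $nN$. By Theorem \ref{thm:general}, a single observer of the form \eqref{eq:obs} that serves all of these sets has total order at least $N^2/(4\kappa(\rho(\mb{A})))$. The average order of a node must therefore grow linearly with $N$. By Proposition \ref{prop:rounds}, a consistent observer that keeps $n$ states per node needs at least $N/(4n\kappa(\rho(\mb{A})))$ rounds per time-step.

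Every strongly connected graph has $\ell(\V)\le N(N-1)$. Theorem \ref{thm:tour} thus shows that, for a fixed plant, the quadratic growth in this example is the worst possible.

\section{Conclusions and Future Work}\label{sec:concl}
Spanning trees are enough to build a distributed observer when the working sensors are known. When each failure is known only at the node where it occurs, the order of a linear observer is instead governed by tours through the critical sets. In particular, the absence of state augmentation achieved in \cite{MS} is compatible with failure tolerance for all plants only on Hamiltonian networks.

Three questions remain open. The best constant in Corollary \ref{cor:exact} lies between $\sqrt2$ and $15$, and we have not determined it. We also do not know whether the exact value $\ell(\V)$ persists without consistency, in which case our bounds differ by a constant factor. Finally, when unstable eigenvalues have several Jordan blocks, a set of sensors can be jointly detectable without being admissible. Our lower bounds apply to observers that must converge for such sets, but our constructions do not provide them.

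\appendix
\section{Proof of Lemma \ref{lem:glue}}\label{app}
\begin{proof}
For a closed walk $W$, let $|W|$ be its length. Let its \textit{mass} $m(W)$ be the sum of $m_i$ over the distinct nodes that it visits. Call $W$ \textit{light} if $|W|\le2m(W)$; a loop is light. We repeatedly use the fact that a connected balanced multiset of edges can be traversed as one closed walk.

\textbf{Step 1:} \textit{A tree of node sets.} We build a tree of strongly connected sets, with root $\V$. For a set $\K$ in the tree, let $H_\K$ be a light closed walk inside $\K$ of largest mass. Delete the nodes of $H_\K$ from $\K$, and let the children of $\K$ be the strong components of the remainder that meet $\U$. The walks $H_\K$ are node-disjoint and cover $\U$. They have two further properties.
\begin{enumerate}
\item[(i)] Any two nodes of $\K$ lie on a closed walk of length at most $2m(H_\K)$. Indeed, simple paths inside $\K$ in the two directions (or a loop, if the nodes coincide) form a light walk $W$, because all $m_i\ge1$. Hence $|W|\le2m(W)\le2m(H_\K)$.
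\item[(ii)] Consider node-disjoint closed walks $W$ inside $\K$, each of which meets $H_\K$ and satisfies $|W|\le m(W)$. Their total mass $\nu$, and hence their total length, is at most $2m(H_\K)$. Otherwise, their union with $H_\K$ would have mass at least $\nu>m(H_\K)$ and length at most $2m(H_\K)+\nu<2\nu$. This would contradict the choice of $H_\K$.
\end{enumerate}

\textbf{Step 2:} \textit{Joining the walks.} Start with the edges of all the $H_\K$, and repeat the following round until the tree consists of its root.

Apply the hypothesis to the leaves of the current tree, obtaining a multiset $F$. The components of $F$ are node-disjoint closed walks $W$ with $|W|\le m(W)$. Choose a minimal set $\K$ of the current tree that no edge of $F$ leaves. Such a set exists because no edge leaves $\V$, and it is not a leaf.

For each proper descendant $\K'$ of $\K$ in the current tree, choose a component $W$ of $F$ that has an edge leaving $\K'$. This component lies in $\K$. Let $\K''$ be the smallest ancestor of $\K'$ that contains $W$, so that $\K'\subsetneq\K''\subseteq\K$. Then $W$ meets $H_{\K''}$, since otherwise it would lie in the child of $\K''$ that contains $\K'$. Add $W$, unless it has already been added in this round, and charge it to $\K''$. Using (i), also add a closed walk of length at most $2m(H_{\K'})$ that joins $H_{\K'}$ to $W$. Now $H_{\K'}$ is connected to $H_{\K''}$. Once all proper descendants of $\K$ have been treated, delete them from the tree.

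\textbf{Step 3:} \textit{The total length.} At the end, every $H_\K$ with $\K\neq\V$ is connected to the walk of a proper ancestor, and hence to $H_\V$. The collected edges therefore form one closed walk through $\U$. Each set $\K$ accounts for its own walk $H_\K$ and for at most one joining walk, each of length at most $2m(H_\K)$. Components of $F$ are charged to $\K$ in at most one round, because after that round $\K$ is a leaf or has been deleted. By (ii), these components have total length at most $2m(H_\K)$. Summing over the sets gives $\ell(\U)\le6\sum_\K m(H_\K)\le6\sum_im_i$.
\end{proof}

\end{document}
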